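# When can a Bayesian adversary be beaten?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian adversary attacks a machine learning model with a perturbation drawn from a Gibbs distribution on a small ball. The attack approaches the worst case as the inverse temperature $\gamma$ grows. Ding, Jin, Latz and Liu proposed the particle method Abram for training against such adversaries and analysed it under convexity and smallness assumptions.

In this work, we determine for which $\gamma$ efficient training is possible. For $L$-smooth losses and attacks of size $\varepsilon$ in $\ell_p^d$, $2\le p\le\infty$, there is a sharp computational threshold at
$$\gamma_c=\beta_c(p)\,\frac{d^{2/p}}{L\varepsilon^2}.$$
The constant solves a one-dimensional eigenvalue problem, with $\beta_c(2)=1/2$ and $\beta_c(\infty)=1.708\ldots$ Below the threshold, the adversarial distribution satisfies a dimension-free logarithmic Sobolev inequality. Abram then finds stationary points without any convexity, using a number of particles independent of $d$. Above the threshold, attacking and training both require $e^{\Omega(d)}$ queries and are NP-hard, even for a convex model with one parameter.

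## 1 Introduction

Small perturbations of an input can change the prediction of a neural network (Goodfellow et al., 2015). The standard defence minimises the worst loss over an $\ell_p$-ball of perturbations (Madry et al., 2018). The inner maximisation is not concave and is solved heuristically. Ding et al. (2024) replace it by an average over a Gibbs distribution, the posterior of a *Bayesian adversary*. Their method, Abram, couples gradient descent to reflected Langevin particles, following Kuntz et al. (2023). They prove propagation of chaos on bounded time intervals, at a rate that deteriorates with the dimension. They also prove convergence of the mean-field limit under strong convexity, a boundary condition and a smallness condition. This leaves open which Bayesian adversaries can be handled efficiently, by Abram or by any other method.

Let $R$ be the Euclidean radius of the attack set. General mixing bounds for non-convex Langevin dynamics grow exponentially in $\gamma LR^2$ (Ma et al., 2019; Lamperski, 2021), and this growth is attained in dimension one (arXiv:2612.19641). These bounds are polynomial only for $\gamma LR^2=O(\log d)$. On product spaces, the criteria of Helffer (1998) and Ledoux (2001) reach a sufficiently small multiple of $d$. Exponential query lower bounds for smooth non-log-concave sampling are known (Lee et al., 2018; He and Zhang, 2025), but they do not locate a threshold for the present problem.

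Sharp thresholds are known for discrete models with pair interactions. Examples are the hard-core model (Weitz, 2006; Sly, 2010) and Ising models under a spectral condition (Bauerschmidt and Bodineau, 2019; Eldan et al., 2022; Galanis et al., 2024). Anari et al. (2024) treat non-quadratic interactions on the discrete cube when the Hessian is sufficiently small.

In the present work, we find the threshold for arbitrary smooth losses and every $p\in[2,\infty]$. We

- prove a dimension-free logarithmic Sobolev inequality whenever $\gamma LR^2/d$ stays below $\beta_c(p)$,
- deduce that Abram succeeds throughout this range, with finitely many particles, over arbitrarily long times and without convexity, and
- show that no algorithm succeeds efficiently beyond $\beta_c(p)$.

The threshold is governed by the spectral gap of a one-dimensional distribution. For $p>2$, this gap is strictly smaller than the inverse variance, which is the quantity that a quadratic mean-field model would suggest.

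We state the main theorem in Section 2 and prove the functional inequality in Section 3. We study Abram in Section 4 and discrete algorithms in Section 5. The lower bounds are in Section 6, and Section 7 concludes.

## 2 The Bayesian adversary and its critical temperature

Like Ding et al. (2024), we write the problem for a single data point. Let $\Phi(\xi,\theta)$ be the loss of the model $\theta\in\mathbb R^{d'}$ under the attack $\xi\in B:=\{\xi\in\mathbb R^d:\|\xi\|_p\le\varepsilon\}$. The adversarial distribution and the training objective are
$$\pi_\theta(\mathrm d\xi)\propto e^{\gamma\Phi(\xi,\theta)}\mathbf 1_B(\xi)\,\mathrm d\xi,\qquad F(\theta):=\pi_\theta(\Phi(\cdot,\theta)),$$
where $\pi(f):=\int f\,\mathrm d\pi$. Differentiation gives
$$\nabla F(\theta)=\pi_\theta(\nabla_\theta\Phi)+\gamma\,\mathrm{Cov}_{\pi_\theta}(\Phi,\nabla_\theta\Phi).\tag{2.1}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathcal W_1$ for the Wasserstein distance. The spectral gap $\mathrm{gap}(\mu)$ is the largest constant with $\mathrm{gap}(\mu)\mathrm{Var}_\mu f\le\mu(|\nabla f|^2)$ for all $f$.

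### 2.1 Assumptions

Suppose that $\|\nabla_\xi^2\Phi\|\le L$. The Euclidean radius of $B$ is $R=\varepsilon d^{1/2-1/p}$, and we put
$$\beta:=\gamma LR^2/d=\gamma L\varepsilon^2d^{-2/p}.$$
We measure $\xi$ in units of $R$ and $\Phi$ in units of $LR^2$. Thus, from now on, $R=L=1$ and $\gamma=\beta d$. The following assumptions hold throughout.

**Assumption 2.1 (Smoothness).** $\Phi\in C^2(\mathbb R^d\times\mathbb R^{d'})$ and $\|\nabla^2_\xi\Phi\|\le1$.

**Assumption 2.2 (Bounds).** There is an $M\ge2$ with $\Phi(0,0)\le M$ such that, on $B\times\mathbb R^{d'}$,
$$\Phi\ge0,\qquad |\nabla_\xi\Phi|,\ |\nabla_\theta\Phi|,\ \|\nabla^2_\theta\Phi\|,\ \|\nabla_\xi\nabla_\theta\Phi\|_{\rm HS}\le M.$$

Positive constants $c,C$ depend only on $p,\beta,M$ and may change between occurrences. We often use the variable
$$x=\sqrt d\,\xi\in D:=\{\|x\|_p\le d^{1/p}\}.$$
In this variable, $\pi_\theta\propto e^H\mathbf 1_D$ with $\|\nabla^2H\|\le\beta$.

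### 2.2 The threshold

Let $I$ be $\mathbb R$ or $[-1,1]$. Call $V\in C^2(I)$ *admissible* if it is even, $e^{-V}$ is integrable, and $V''$ is non-negative and non-decreasing in $|x|$. These are convex members of the class of Ellis et al. (1976). For $\nu\propto e^{-V}$, the operators $\partial^*\partial$ and $\partial\partial^*$ on $L^2(\nu)$ have the same non-zero spectrum. This gives the standard formula
$$\mathrm{gap}(\nu)=\inf_u\frac{\nu(u'^2+V''u^2)}{\nu(u^2)}=\inf_w\frac{\int w'^2+(\frac14V'^2+\frac12V'')w^2}{\int w^2},\tag{2.2}$$
where $u$ and $w=ue^{-V/2}$ have compact support in the interior of $I$.

For $p<\infty$, let $\bar\beta:=(\mathbb E|Z|^p)^{2/p}$ with $Z$ standard Gaussian. For $0\le\beta<\bar\beta$, there is a unique $\lambda(\beta)>0$ such that
$$\nu_\beta(\mathrm dx)\propto e^{-\beta x^2/2-\lambda(\beta)|x|^p}\mathrm dx\quad\text{satisfies}\quad\nu_\beta(|x|^p)=1.$$
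For $p=\infty$, let $\bar\beta:=\infty$ and $\nu_\beta\propto e^{-\beta x^2/2}$ on $[-1,1]$. We define
$$\Lambda(\beta):=\mathrm{gap}(\nu_\beta),\qquad\beta_c(p):=\min\{\beta:\Lambda(\beta)=2\beta\}.$$

**Example 2.3.** For $p=2$, every $\nu_\beta$ is standard Gaussian. Hence $\Lambda\equiv1=\bar\beta$ and $\beta_c=1/2$.

For $p=\infty$, (2.2) shows that $\Lambda(\beta)=2\beta$ exactly if $u''-\beta xu'+\beta u=0$ has an even solution that is positive on $(-1,1)$ and vanishes at $\pm1$. Solving by power series gives
$$\sum_{k\ge1}\frac{(\beta_c/2)^k}{(2k-1)\,k!}=1,\qquad\beta_c=1.708\ldots$$

**Lemma 2.4.** The function $\Lambda$ is positive, continuous, non-decreasing and at most $\bar\beta$. The number $\beta_c$ exists, and $2\beta<\Lambda(\beta)$ for $\beta<\beta_c$.

**Proof.** For $p\in\{2,\infty\}$, use (2.2) and Example 2.3. Let $2<p<\infty$, write $\nu=\nu_\beta\propto e^{-V}$, and denote $\beta$-derivatives by dots.

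The gap is a simple isolated eigenvalue of $-\partial^2+\frac14V'^2-\frac12V''$. Its eigenfunction is $\phi e^{-V/2}$, with $\phi$ odd, $\phi'>0$ and $\nu(\phi^2)=1$. First-order perturbation theory (Kato, 1995, Chapter VII) and integration by parts give
$$\dot\Lambda=\tfrac12\nu\big((V'\dot V'-\dot V'')\phi^2\big)=\nu(\dot V'\phi\phi').$$

The function $J=\phi''e^{-V}$ is integrable and vanishes at $0$. On $(0,\infty)$, its derivative $(V''-\Lambda)\phi'e^{-V}$ can only change sign from negative to positive. Hence $J\le0$ there. So $\phi$ is concave on $(0,\infty)$, and $k(x):=\phi(x)\phi'(x)/x$ is positive and non-increasing in $|x|$.

We have $\dot V=x^2/2+\dot\lambda|x|^p$. Differentiating $\nu(|x|^p)=1$ gives $\mathrm{Cov}_\nu(|x|^p,\dot V)=0$, so $\dot\lambda<0$. Therefore $x\dot V'$ is non-negative up to some radius $x_1$ and negative beyond it. Since $xV'-2\beta\dot V$ is a multiple of $|x|^p$,
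$$\dot\Lambda=\nu(k\,x\dot V')\ge k(x_1)\,\nu(x\dot V')=k(x_1)\,\mathrm{Cov}_\nu(xV',\dot V)=2\beta k(x_1)\mathrm{Var}_\nu\dot V\ge0.$$
Finally, $\Lambda(\beta)\le1/\nu_\beta(x^2)\to\bar\beta$ as $\beta\uparrow\bar\beta$. Thus $\Lambda\le\bar\beta$, and $\Lambda(\beta)-2\beta$ has a first zero in $(0,\bar\beta/2]$. $\square$

We consider two tasks with accuracy $\delta\in(0,1)$.

- *Attacking:* given $\theta$, return a random point whose law is within $\delta$ of $\pi_\theta$ in $\mathcal W_1$.
- *Training:* return a $\theta$ that satisfies $|\nabla F(\theta)|\le\delta$ with probability at least $2/3$.

A query evaluates $\Phi$ and $\nabla\Phi$ at one point and counts as one operation.

**Theorem 2.5.** Fix $p\in[2,\infty]$, $M\ge2$ and $\beta>0$.

(a) If $\beta<\beta_c(p)$, both tasks can be solved in time polynomial in $d$, $d'$ and $1/\delta$.

(b) If $\beta>\beta_c(p)$, there are $c,\delta>0$ such that, for large $d$, every randomised algorithm for either task needs at least $e^{cd}$ queries in the worst case.

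(c) If $\beta>\beta_c(p)$ is rational, there is an explicit family of losses, computable with their gradients in polynomial time, for which neither task can be solved in time polynomial in $d$ and $1/\delta$, unless $\mathrm{NP}=\mathrm{RP}$.

Parts (b) and (c) hold already for $d'=1$ and losses that are strictly convex in $\theta$.

**Strength of the adversary.** The threshold lies at the scale on which the adversary becomes effective. For $\beta\le\beta_c/2$, Theorem 3.1 below gives $\partial_\gamma F=\mathrm{Var}_{\pi_\theta}\Phi\le C/d$. So $F$ exceeds the loss under uniform noise by at most $C\beta$, which tends to zero when $\gamma=O(\log d)$.

Conversely, let $\xi_*$ maximise $\Phi(\cdot,\theta)$ on $B$. The divergence theorem for $(\xi-\xi_*)e^{\gamma\Phi}$ gives $\pi_\theta((\xi_*-\xi)\cdot\nabla_\xi\Phi)\le1/\beta$. By Taylor's formula, $\max_B\Phi-F\le1/\beta+2$, however large the gradient of the loss is.

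## 3 Functional inequalities for the adversarial distribution

In this section, we prove the estimate behind all our positive results. It needs neither a gradient bound nor a boundary condition.

**Theorem 3.1.** Let $0<\beta<\beta_c(p)$. There is a $\rho=\rho(p,\beta)>0$ such that, for all $d$ and all $H\in C^2(\mathbb R^d)$ with $\|\nabla^2H\|\le\beta$, the measure $\pi\propto e^H\mathbf 1_D$ satisfies
$$\mathrm{Ent}_\pi(f^2)\le\frac2\rho\,\pi(|\nabla f|^2)\qquad\text{for all smooth }f.$$

We first study convex perturbations of product measures. We then transfer a covariance bound from these to $D$, and finally pass from covariances to entropy. The starting point is that a convex perturbation cannot lower the first infimum in (2.2).

**Lemma 3.2.** Let $V$ be admissible, $\nu\propto e^{-V}$, and let $\psi\in C^2(I)$ be convex. If $[-a,a]\subseteq I$ and $u\in H^1_0(-a,a)$, then
$$\int(u'^2+V''u^2)\,e^{\psi-V}\ge\mathrm{gap}(\nu)\int u^2e^{\psi-V}.$$

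**Proof.** Let $E$ be the minimum of the quotient of the two integrals, and let $u$ be the positive minimiser. Then
$$-u''-(\psi'-V')u'+V''u=Eu.$$
The function $J=u'e^{\psi-V}$ satisfies $J(-a)>0>J(a)$ and $J'=(V''-E)ue^{\psi-V}$. It decreases on the interval $\{V''<E\}$ and is non-decreasing on either side. Hence $u'$ changes sign only once, at a point $x_0$.

Put $s=\psi'(x_0)$. Convexity gives $(\psi'-s)u'\le0$, so
$$-u''-(s-V')u'+V''u\le Eu.$$
Multiply by $ue^{sx-V}$, integrate, and substitute $w=ue^{(sx-V)/2}$. This gives
$$\int w'^2+\big(\tfrac14(V'-s)^2+\tfrac12V''\big)w^2\le E\int w^2.\tag{3.1}$$

Let $w^*$ be the symmetric decreasing rearrangement of $w$. The Pólya–Szegő and Hardy–Littlewood inequalities give $\int(w^{*\prime})^2\le\int w'^2$ and $\int V''w^{*2}\le\int V''w^2$.

Each non-empty set $\{|V'-s|\le r\}\cap[-a,a]$ is an interval $[y,z]$. Admissibility implies
$$2r\ge V'(z)-V'(y)\ge2V'\big((z-y)/2\big).$$
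So the centred interval of the same length lies in $\{|V'|\le r\}$. The Hardy–Littlewood inequality and the layer-cake formula now give $\int V'^2w^{*2}\le\int(V'-s)^2w^2$. Inserting $w^*$ into (2.2) and using (3.1), we obtain $\mathrm{gap}(\nu)\le E$. $\square$

We combine this with the coordinatewise use of Bochner's formula due to Helffer (1998) and Ledoux (2001).

**Proposition 3.3.** Let $V$ be admissible with $V''>0$, let $\nu\propto e^{-V}$, and put $\Gamma=\mathrm{gap}(\nu)$. Suppose that $\mu\propto e^\Psi\nu^{\otimes d}$ is a probability measure, where $\Psi\in C^2$, $0\preceq\nabla^2\Psi\preceq k\,\mathrm{Id}$ and $k<\Gamma$. Then, for locally Lipschitz $f\in L^2(\mu)$,
$$\mathrm{Var}_\mu f\le\frac{\mu(|\nabla f|^2)}{\Gamma-k},\qquad\mathrm{Var}_\mu f\le\frac{\Gamma}{\Gamma-k}\sum_{i}\mu\Big(\frac{(\partial_if)^2}{V''(x_i)}\Big).\tag{3.2}$$

**Proof.** Let $\mathcal L$ be the Langevin generator of $\mu$. On $\mathbb R^d$, a core is $C_c^\infty$. On the cube, a core is the span of the Neumann cosine functions, for which $\partial_ig$ vanishes on the faces $x_i=\pm1$. For $g$ in the core, integration by parts has no boundary terms and gives
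$$\mu((\mathcal Lg)^2)=\mu\Big(\|\nabla^2g\|_{\rm HS}^2+\sum_iV''(x_i)(\partial_ig)^2-\nabla^2\Psi(\nabla g,\nabla g)\Big)\ge Q-k\,\mu(|\nabla g|^2),$$
where $Q:=\sum_i\mu\big((\partial_{ii}g)^2+V''(x_i)(\partial_ig)^2\big)$.

Apply Lemma 3.2 to $u=\partial_ig$ on each line in direction $i$. This gives $Q\ge\Gamma\mu(|\nabla g|^2)$, and hence $\mu((\mathcal Lg)^2)\ge(1-k/\Gamma)Q$. Consequently,
$$\mu((\mathcal Lg)^2)\ge\mu(\nabla g\cdot A\nabla g)$$
for both $A=(\Gamma-k)\mathrm{Id}$ and $A=(1-k/\Gamma)\,\mathrm{diag}(V''(x_i))$. By Cauchy–Schwarz,
$$\mu(f\mathcal Lg)^2=\mu(\nabla f\cdot\nabla g)^2\le\mu(\nabla f\cdot A^{-1}\nabla f)\,\mu((\mathcal Lg)^2).$$
The functions $\mathcal Lg$ are dense among the centred functions in $L^2(\mu)$, so (3.2) follows. $\square$

Fix $\beta<\beta_c$. By Lemma 2.4, we can choose $\beta_1\in(2\beta,\bar\beta)$. For $\beta'\in[\beta,\beta_1]$, let $\mathcal P(\beta')$ be the set of probability measures
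$$\pi\propto e^{\Psi(x)-\beta'|x|^2/2}\,\mathbf 1_D(x),\qquad0\preceq\nabla^2\Psi\preceq2\beta\,\mathrm{Id}\ \text{ on }\mathbb R^d.$$
Each of these sets is closed under linear tilts $\pi\mapsto e^{y\cdot x}\pi/\pi(e^{y\cdot x})$. The measure in Theorem 3.1 belongs to $\mathcal P(\beta)$.

In the next proof, we replace the constraint by a Lagrange multiplier. This equivalence of ensembles is classical; Kolesnikov and Milman (2018) use a related comparison for uniform measures on Orlicz balls.

**Lemma 3.4.** There is a constant $C_*=C_*(p,\beta)$ with $\|\mathrm{Cov}(\pi)\|\le C_*$ for all $d$, all $\beta'\in[\beta,\beta_1]$ and all $\pi\in\mathcal P(\beta')$.

**Proof.** For $p=\infty$, apply Proposition 3.3 with $\Gamma=\Lambda(\beta')\ge\Lambda(\beta)>2\beta=k$. Let $p<\infty$. Since $|x|^2\le d$ on $D$, we may assume that $d$ is large.

*Step 1: the multiplier.* For $\lambda\ge\lambda(\beta')$, consider on $\mathbb R^d$ the probability measure
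$$\mu\propto e^{-U},\qquad U=\beta'|x|^2/2+\lambda\|x\|_p^p-\Psi.$$
For $\lambda=\lambda(\beta')$, each coordinate marginal of $\mu$ has a convex density with respect to $\nu_{\beta'}$, because $e^\Psi$ is convex. The even part of this density is non-decreasing in $|x_i|$. Chebyshev's association inequality therefore gives $\mu(|x_i|^p)\ge1$.

As $\lambda\to\infty$, we have $\mu(\|x\|_p^p)\to0$. So we can fix
$$\lambda\ge\lambda(\beta')\ge\lambda(\beta_1)>0\qquad\text{with}\qquad\mu(\|x\|_p^p)=d.$$
By Jensen's inequality, $\mu(|x|^2)\le d$. The last quotient in (2.2) increases with $\lambda$. Hence (3.2) holds for $\mu$ with $\Gamma\ge\Lambda(\beta)$ and $k=2\beta$.

Let $e$ be a unit vector and $f=e\cdot x-\mu(e\cdot x)$. Applying (3.2) to $f$ and $f^2$ gives $\mu(f^4)\le C$. Define
$$S:=2\big(\lambda\|x\|_p^p\big)^{1/2},\qquad s_0:=2\sqrt{\lambda d}\ge c\sqrt d.$$
Then $\pi=\omega(S)\mu/\mu(\omega(S))$, where $\omega(s):=e^{(s^2-s_0^2)/4}\mathbf 1[s\le s_0]$. Let $q$ and $q_f$ be the densities of $S$ under $\mu$ and $f^2\mu$. Polar coordinates show that both are $C^1$ on $(0,\infty)$ and that $q>0$.

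*Step 2: upper bounds on the densities.* The vector field $2x/(pS)$ has scalar product $1$ with $\nabla S$. Put $\Sigma=d-p/2-x\cdot\nabla U$. Integration by parts along this field gives
$$q'(s)=\frac{2q(s)}{ps}\,\mu(\Sigma\mid S=s),\qquad q_f'(s)=\frac{2q(s)}{ps}\,\mu\big(f^2\Sigma+2f\,e\cdot x\mid S=s\big).$$
Another integration by parts and the convexity of $\Psi$ give
$$\mu(\Sigma^2)=\frac{p^2}4+d+\mu(\nabla^2U(x,x))\le\frac{p^2}4+\big(1+\beta'+\lambda p(p-1)\big)d\le Cs_0^2.$$
By Cauchy–Schwarz,
$$\int_{s_0/2}^\infty\Big(\frac{q'^2}q+|q'|+|q_f'|\Big)\le C.\tag{3.3}$$
Since $q$ and $q_f$ are integrable, both are at most $C$ on $[s_0/2,\infty)$.

*Step 3: a lower bound on $q$.* We have
$$\sum_i\frac{(\partial_iS)^2}{\beta'+\lambda p(p-1)|x_i|^{p-2}}\le\frac p{p-1}.$$
So the second inequality in (3.2) gives, for Lipschitz $g$,
$$\mathrm{Var}_\mu\,g(S)\le C\int g'^2q.\tag{3.4}$$
In particular, $\mathrm{Var}_\mu S\le C$. Since $\mu(S^2)=s_0^2$, it follows that $|\mu(S)-s_0|\le C/s_0$. The upper bound on $q$ gives $\mu(|S-s_0|)\ge c$.

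For large $d$, the positive and negative parts of $S-s_0$ thus have means bounded below and second moments bounded above. By the Paley–Zygmund inequality, there is a $c_1>0$ with
$$\mu(S\ge s_0+c_1)\ge c_1,\qquad\mu(S\le s_0-c_1)\ge c_1.$$
Let $I_0=[s_0-c_1,s_0+c_1]$ and take $g'=\mathbf 1_{I_0}/q$ in (3.4). This yields $c_1^2(\int_{I_0}1/q)^2\le C\int_{I_0}1/q$, so $\int_{I_0}1/q\le C$.

For $s,s'\in I_0$, (3.3) gives $|\sqrt{q(s')}-\sqrt{q(s)}|^2\le C|s-s'|$. Therefore
$$\int_0^{c_1}\frac{\mathrm dr}{2q(s)+Cr}\le\int_{I_0}\frac1q\le C.$$
The left side diverges as $q(s)\to0$. Hence $q\ge c$ on $I_0$.

*Step 4: conclusion.* Integrating over $[s_0-1/s_0,s_0]$ gives $\mu(\omega(S))\ge c/s_0$. By Step 2,
$$\mu(f^2\omega(S))\le C\int_0^\infty e^{-s_0r/4}\,\mathrm dr+e^{-3s_0^2/16}\mu(f^2)\le C/s_0.$$
Thus $\mathrm{Var}_\pi(e\cdot x)\le\pi(f^2)\le C$. $\square$

The last step is the known passage from covariance bounds for all tilts to entropy bounds (Bauerschmidt and Bodineau, 2019; Chen and Eldan, 2022). We include the argument.

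**Proof of Theorem 3.1.** Choose an integer $k$ with $t:=(\beta_1-\beta)/k\le1/(2C_*)$. Let $\beta\le\beta'\le\beta_1-t$ and $X\sim\pi\in\mathcal P(\beta')$. Put $Y=X+t^{-1/2}Z$, with $Z$ an independent standard Gaussian vector.

The law $\pi^y$ of $X$ given $Y=y$ belongs to $\mathcal P(\beta'+t)$. The negative log-density of $Y$ has Hessian $t\,\mathrm{Id}-t^2\mathrm{Cov}(\pi^y)\succeq(t/2)\mathrm{Id}$. For $g(y)=\pi^y(f^2)$, the Bakry–Émery criterion gives
$$\mathrm{Ent}(g(Y))\le t^{-1}\,\mathbb E\big[|\nabla g(Y)|^2/g(Y)\big].$$

All linear tilts of $\pi^y$ have covariance at most $C_*$. So its centred log-Laplace transform at $z$ is at most $C_*|z|^2/2$. The entropy inequality then yields
$$|\nabla g|^2=t^2|\mathrm{Cov}_{\pi^y}(f^2,x)|^2\le2C_*t^2\,g\,\mathrm{Ent}_{\pi^y}(f^2).$$
Therefore
$$\mathrm{Ent}_\pi(f^2)=\mathbb E\,\mathrm{Ent}_{\pi^Y}(f^2)+\mathrm{Ent}(g(Y))\le2\,\mathbb E\,\mathrm{Ent}_{\pi^Y}(f^2).$$
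Measures in $\mathcal P(\beta_1)$ are $(\beta_1-2\beta)$-strongly log-concave. After $k$ steps, the Bakry–Émery criterion proves the theorem with $\rho=2^{-k}(\beta_1-2\beta)$. $\square$

## 4 Longtime behaviour of Abram

We return to the variable $\xi$ and assume that $\beta<\beta_c$. For $\boldsymbol\xi=(\xi^1,\dots,\xi^N)\in B^N$, let $G(\theta,\boldsymbol\xi)$ be the right side of (2.1) with $\pi_\theta$ replaced by the empirical measure of $\boldsymbol\xi$. Abram with learning rate $\alpha\in(0,1]$ is
$$\mathrm d\theta_t=-\alpha\,G(\theta_t,\boldsymbol\xi_t)\,\mathrm dt,\qquad\mathrm d\xi^i_t=\gamma\nabla_\xi\Phi(\xi^i_t,\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dW^i_t-n^i_t\,\mathrm dl^i_t.\tag{4.1}$$
Here the $W^i$ are independent Brownian motions, $n^i_t$ is an outer unit normal, and $l^i$ increases only when $\xi^i_t\in\partial B$. The coefficients are Lipschitz, so the system is well-posed (Tanaka, 1979).

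We allow a short warm-up. The particles start at arbitrary points at time $-\tau$, and $\theta_t=0$ for $t\le0$. With $C_0$ from Lemma 4.3 below, we put
$$\tau:=C_0\log(2d/\alpha)/d,\qquad\kappa:=\alpha\log^{3/2}(2d/\alpha).$$

**Theorem 4.1.** Let $\beta<\beta_c(p)$. There are $c,C>0$, depending only on $p,\beta,M$, such that, if $\kappa\le c$, then for all $N\ge1$ and $T>0$,
$$\frac1T\int_0^T\mathbb E|\nabla F(\theta_t)|^2\,\mathrm dt\le\frac{2M}{\alpha T}+C\Big(\frac1N+\frac\kappa{\sqrt d}\Big).$$
If moreover $|\nabla F|^2\ge m(F-\inf F)$ for some $m>0$, then for all $t\ge0$,
$$\mathbb EF(\theta_t)-\inf F\le2Me^{-\alpha mt}+\frac Cm\Big(\frac1N+\frac\kappa{\sqrt d}\Big).$$

At a fixed accuracy, the number of particles is thus independent of $d$ and $d'$, and the time horizon is polylogarithmic in $d$.

We need two auxiliary results. By Theorem 3.1, every $\pi_\theta$ has logarithmic Sobolev constant, and hence spectral gap, at least $\rho d$. Let $f$ be $\Phi$ or $\nabla_\theta\Phi$. The Poincaré inequality, applied to the components of $f$ and then to $|f-\pi_\theta f|^2$, gives
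$$\pi_\theta(|f-\pi_\theta f|^2)\le C/d,\qquad\pi_\theta(|f-\pi_\theta f|^4)\le C/d^2.\tag{4.2}$$

**Lemma 4.2.** We have $|\nabla F|\le C$ and $\|\nabla^2F\|\le C\sqrt d$.

**Proof.** The first bound follows from (2.1) and (4.2). For a unit vector $e$, put $a=e\cdot\nabla_\theta\Phi$, and let a tilde denote centring under $\pi_\theta$. Then
$$\partial_e\nabla F=\pi_\theta(\nabla_\theta a)+2\gamma\,\mathrm{Cov}(a,\nabla_\theta\Phi)+\gamma\,\mathrm{Cov}(\Phi,\nabla_\theta a)+\gamma^2\pi_\theta\big(\tilde a\,\tilde\Phi\,\widetilde{\nabla_\theta\Phi}\big).$$
By (4.2) and Hölder's inequality, the four terms are bounded by $C$, $C$, $C\sqrt d$ and $C\sqrt d$. $\square$

**Lemma 4.3.** Fix $\theta$, and let $p_t(\xi,\xi')$ be the transition density of one particle with respect to $\pi_\theta$. There is a $C_0$ such that
$$|p_t-1|\le\alpha^2/d\qquad\text{for }\alpha\in(0,1]\text{ and }t\ge C_0\log(2d/\alpha)/d.$$

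**Proof.** We first derive a Harnack inequality of the type of Wang (1997). Drive two particles by the same noise, and give one an extra drift of size $2\gamma+2d$ towards the other until they meet. Their distance is at most $2$, and reflection does not increase it. So they meet by time $1/d$.

Girsanov's theorem and Cauchy–Schwarz give $(P_{1/d}f(\xi))^2\le e^{Cd}P_{1/d}f^2(\xi')$ for the semigroup $P_t$. Integrating over $\xi'\sim\pi_\theta$ and using reversibility, we get $p_{2/d}\le e^{Cd}$.

We now argue as in Diaconis and Saloff-Coste (1996). The last bound implies $\|p_{2/d}(\xi,\cdot)\|_{L^{1+1/d}}\le C$. By hypercontractivity (Bakry et al., 2014, Section 5.2), the $L^2$-norm is at most $C$ after a further time $\log d/(2\rho d)$. From then on, $\|p_t(\xi,\cdot)-1\|_{L^2}$ decays at rate $\rho d$. Finally,
$$|p_{2t}(\xi,\xi')-1|\le\|p_t(\xi,\cdot)-1\|_{L^2}\|p_t(\xi',\cdot)-1\|_{L^2}.\qquad\square$$

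**Proof of Theorem 4.1.** Write $G_t=G(\theta_t,\boldsymbol\xi_t)$. Since $|G_t|\le Cd$, the number $v:=\sup_{t\ge0}\mathbb E|G_t|^2$ is finite. Fix $t\ge0$, let $\mathcal F$ be the history up to time $t-\tau$, and put $\bar\theta=\theta_{t-\tau}$. For $s\in[t-\tau,t]$,
$$\mathbb E|\theta_s-\bar\theta|^2\le\alpha^2\tau^2v,\qquad|\theta_s-\bar\theta|\le C\kappa.$$

Given $\mathcal F$, compare the particles on $[t-\tau,t]$ with independent particles whose parameter is frozen at $\bar\theta$. By Lemma 4.3, the final law of the frozen particles has density at most $e^{N\alpha^2/d}$ with respect to $\pi_{\bar\theta}^{\otimes N}$. Girsanov's theorem therefore gives
$$\frac1N\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\boldsymbol\xi_t\mid\mathcal F)\,\big\|\,\pi_{\bar\theta}^{\otimes N}\big)\le\frac{\alpha^2}d+\frac{\gamma^2M^2}4\alpha^2\tau^3v\le\frac{C\kappa^2(1+v)}d.$$

The logarithmic Sobolev inequality tensorises and implies Talagrand's inequality $\mathcal W_2^2\le2\,\mathrm{KL}/(\rho d)$ (Otto and Villani, 2000). On an enlarged probability space, we thus find $\boldsymbol\zeta$ with conditional law $\pi_{\bar\theta}^{\otimes N}$ given $\mathcal F$ such that
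$$r:=\Big(\frac1N\sum_i|\xi^i_t-\zeta^i|^2\Big)^{1/2}+|\theta_t-\bar\theta|$$
satisfies
$$r\le C,\qquad\mathbb Er^2\le C\kappa^2(1+v)/d^2.\tag{4.3}$$

Put $\bar G=G(\bar\theta,\boldsymbol\zeta)$. Let $\sigma$ be the sum of the empirical standard deviations of $\Phi(\zeta^i,\bar\theta)$ and $\nabla_\theta\Phi(\zeta^i,\bar\theta)$. Then $\sigma\le C$, and (4.2) gives
$$\mathbb E\sigma^4\le C/d^2,\qquad\mathbb E|\bar G|^2\le C,\qquad\big|\mathbb E[\bar G\mid\mathcal F]-\nabla F(\bar\theta)\big|\le C/N.\tag{4.4}$$
The last bound holds because the empirical covariance has mean $(1-1/N)$ times the true covariance.

Passing from $(\bar\theta,\boldsymbol\zeta)$ to $(\theta_t,\boldsymbol\xi_t)$ changes $\Phi$ and $\nabla_\theta\Phi$ by at most $Mr$ in the empirical $L^2$-norm. Hence
$$|G_t-\bar G|\le C(r+d\sigma r+dr^2)\le Cdr.\tag{4.5}$$
Combining (4.3)–(4.5) and taking the supremum over $t$ gives $v\le C+C\kappa^2(1+v)$. For small $\kappa$, we conclude that $v\le C$.

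Now (4.3), the first inequality in (4.5) and Lemma 4.2 give
$$\mathbb E|G_t-\bar G|\le C\kappa/\sqrt d,\qquad\mathbb E|\nabla F(\theta_t)-\nabla F(\bar\theta)|^2\le C\kappa^2/d.$$
Using also (4.4) and $|\nabla F|\le C$, we obtain
$$\frac{\mathrm d}{\mathrm dt}\mathbb EF(\theta_t)=-\alpha\,\mathbb E[\nabla F(\theta_t)\cdot G_t]\le-\alpha\,\mathbb E|\nabla F(\theta_t)|^2+C\alpha\Big(\frac1N+\frac\kappa{\sqrt d}\Big).$$
Since $F\ge0$ and $F(0)\le2M$, integration gives the first claim and Grönwall's inequality gives the second. $\square$

## 5 Algorithmic considerations

We now turn the continuous-time estimates into algorithms. Like Ding et al. (2024), we use the projected Euler–Maruyama scheme. The mixing time is so short that a crude discretisation estimate suffices, of the kind used by Bubeck et al. (2018) and Lamperski (2021).

**Proof of Theorem 2.5(a).** *Attacking.* Fix $\theta$, and let $\xi_t$ be one particle started at $0$. By Lemma 4.3 with $\alpha=\delta/4$, its law at time $\tau=C_0\log(8d/\delta)/d$ is within $\delta/2$ of $\pi_\theta$ in $\mathcal W_1$.

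Take a step size $h\le1$ that divides $\tau$. Set $\bar\xi_0=0$ and, for $kh\le t<(k+1)h$,
$$Y_t=\bar\xi_k+(t-kh)\gamma\nabla_\xi\Phi(\bar\xi_k,\theta)+\sqrt2(W_t-W_{kh}),\qquad\bar\xi_{k+1}=\mathrm{Proj}_B\,Y_{(k+1)h-}.$$
Let $\omega$ be the largest value of $|Y_t-\bar\xi_{\lfloor t/h\rfloor}|$ up to time $\tau$. Convexity gives $(\xi_t-\bar\xi_k)\cdot n_t\ge0$. So, between grid points,
$$\mathrm d|\xi_t-Y_t|^2\le\big(3\gamma|\xi_t-Y_t|^2+\gamma\omega^2\big)\mathrm dt+2\omega\,\mathrm dl_t.$$
Projection does not increase the distance. Therefore
$$|\xi_\tau-\bar\xi_{\tau/h}|^2\le e^{3\gamma\tau}(\gamma\tau\omega^2+2\omega l_\tau),\qquad e^{3\gamma\tau}\le(8d/\delta)^C.$$

Summing fourth moments over the steps gives $\mathbb E\omega^4\le Cd^4\tau h$. Since $B$ contains the Euclidean ball of radius $d^{-1/2}$, we have $\xi_t\cdot n_t\ge d^{-1/2}$ on the boundary. Itô's formula for $|\xi_t|^2$ then gives $\mathbb El_\tau^2\le Cd(1+d\tau)^2$. Thus an $h$ that is polynomially small in $d/\delta$ makes the mean error at most $\delta/2$.

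*Training.* For independent exact samples $\boldsymbol\zeta$ and arbitrary $\boldsymbol\xi\in B^N$, Assumption 2.2 gives
$$\mathbb E|G(\theta,\boldsymbol\zeta)-\nabla F(\theta)|\le\frac{Cd}{\sqrt N},\qquad|G(\theta,\boldsymbol\xi)-G(\theta,\boldsymbol\zeta)|\le\frac{Cd}N\sum_i|\xi^i-\zeta^i|.$$
By the first part and Markov's inequality, we can therefore estimate $\nabla F$ to within $\delta/4$ in polynomial time, with any polynomially small failure probability.

Run gradient descent from $0$ with these estimates and step size $1/(C\sqrt d)$. Stop when the estimate has norm at most $3\delta/4$. By Lemma 4.2, each earlier step lowers $F$ by at least $c\delta^2/\sqrt d$. So at most $C\sqrt d/\delta^2$ steps are needed, and a union bound finishes the proof. $\square$

## 6 Adversaries that cannot be beaten

We now fix $\beta>\beta_c$ and construct losses whose adversarial distribution splits into separated phases. We then hide the phases in a random direction, as is usual in oracle lower bounds. Following Sly (2010) and Galanis et al. (2024), we also use phases to encode cuts in a graph. To reach the exact threshold, we define the phases through the eigenfunction belonging to $\Lambda$.

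**Construction.** By continuity, there is a rational $\beta_0<\beta$ near $\beta_c$ with $\Lambda(\beta_0)<\beta+\beta_0$. Write $\nu=\nu_{\beta_0}$ and $\Lambda=\Lambda(\beta_0)$. Choose $\eta\in(0,1/4)$ with
$$\beta_0+2\eta\le\beta,\qquad(1+4\eta)(\Lambda+3\eta)+2\eta\le\beta+\beta_0.\tag{6.1}$$
Let $t>0$ be small and $t_0=\eta t/10$. We take $\eta$ and $t$ rational, and choose the following piecewise polynomials on $\mathbb R$ with rational data.

- An odd $\phi\in C^3$, with $\phi'$ compactly supported, such that $|\nu(\phi^2)-1|\le\eta/2$ and $\nu(\phi'^2)\le\Lambda+\eta$. We obtain it by approximating the eigenfunction in $H^1(\nu)$.
- A cutoff $\chi\in C^2$ with values in $[0,1]$, equal to $1$ below $\Lambda+2\eta$ and to $0$ above $\Lambda+3\eta$.
- An even $g\in C^2$ that vanishes on $[-t_0,t_0]$ and has $0\le g''\le1+4\eta$, with $g''=1+4\eta$ on $[2t_0,t]$ and $g''=0$ on $[2t,\infty)$.
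- An odd $\varsigma\in C^2$ with $|\varsigma|\le1$ that vanishes on $[-t_0,t_0]$ and equals $1$ on $[2t_0,\infty)$.

The functions $\phi$ and $\chi$ do not depend on $t$.

Split the $d=nb$ coordinates into blocks $I_1,\dots,I_n$ of size $b$. For $v\in\{\pm1\}^d$, put
$$m_j=\frac1b\sum_{i\in I_j}v_i\phi(x_i),\qquad q_j=\frac1b\sum_{i\in I_j}\phi'(x_i)^2,\qquad H_v=-\frac{\beta_0}2|x|^2+b\sum_{j=1}^n\chi(q_j)g(m_j).$$
Let $\mu_v\propto e^{H_v}\mathbf 1_D$ and $\Omega:=\{|m_j|\ge2t_0\text{ for all }j\}$.

**Lemma 6.1.** There is a choice of $t$, independent of $n,b,v$, for which
$$\|\nabla^2H_v\|\le\beta-\eta\ \text{ on }\mathbb R^d,\qquad\mu_v(\Omega^c)\le Cn^2e^{-cb}.$$

**Proof.** Until $t$ is fixed, the constants $C$ and $c_0$ do not depend on it. Since $\phi$ is bounded, both $g(m_j)$ and $|g'(m_j)|$ lie in $[0,Ct]$.

*The Hessian.* The gradients of $m_j$ and $q_j$ have norm at most $C/\sqrt b$, and their Hessians have norm at most $C/b$. So the $j$-th diagonal block of $\nabla^2H_v$ is
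$$-\beta_0\mathrm{Id}+b\,\chi(q_j)g''(m_j)\nabla m_j\nabla m_j^\top,$$
up to an error of norm $Ct$. Since $b|\nabla m_j|^2=q_j$, the rank-one term lies between $0$ and $(1+4\eta)(\Lambda+3\eta)\mathrm{Id}$. For $Ct\le\eta$, the first claim follows from (6.1).

*The absolute values.* By symmetry, we may take $v=(1,\dots,1)$. Let $\mu^0\propto e^{-\beta_0|x|^2/2}\mathbf 1_D$. For $p=\infty$, this is $\nu^{\otimes d}$. For $p<\infty$, its density with respect to $\nu^{\otimes d}$ is proportional to $e^{\lambda(\beta_0)(\|x\|_p^p-d)}\mathbf 1_D\le1$. By the central limit theorem, the event $d-\sqrt d\le\|x\|_p^p\le d$ has $\nu^{\otimes d}$-probability bounded below. In both cases,
$$\mu_v\le e^{Ctd}\mu^0\le Ce^{Ctd+C\sqrt d}\,\nu^{\otimes d}.$$

Let $\psi$ be $\phi^2$ or $\phi'^2$, and let $\psi_j$ be its average over block $j$. Hoeffding's inequality gives
$$\mu_v\Big(\Big|\frac1n\sum_j\psi_j-\nu(\psi)\Big|>\frac\eta4\Big)\le Ce^{Ctd+C\sqrt d-c_0d}.$$
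Deleting the summands $j$ and $k$ from $H_v$ changes probabilities by a factor of at most $e^{Ctb}$, and it makes the coordinates in $I_j\cup I_k$ exchangeable. Hoeffding's inequality for sampling without replacement therefore gives
$$\mu_v(|\psi_j-\psi_k|>\eta/4)\le2e^{Ctb-c_0b}.$$
Take $t$ so small that $Ct\le c_0/2$. Outside an event of probability $Cn^2e^{-cb}$, all blocks then satisfy
$$\chi(q_j)=1,\qquad s_j:=\frac1b\sum_{i\in I_j}\phi(x_i)^2\in[1-\eta,1+\eta].\tag{6.2}$$

*The signs.* Condition on absolute values $(|x_i|)_i$ for which (6.2) holds. The signs in block $j$ then have density proportional to $e^{bg(m_j)}$ with respect to uniform signs.

In the Gibbs variational principle, use independent signs with means $t\phi(|x_i|)/s_j$. Under this law, $m_j$ has mean $t$. A sign with mean $u$ has relative entropy at most $u^2/2+u^4$. Since $g$ is convex,
$$\frac1b\log\mathbb E_{\rm unif}\,e^{bg(m_j)}\ge g(t)-\frac{t^2}{2(1-\eta)}-Ct^4\ge\frac{\eta t^2}2-Ct^4.$$
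Here we used $g(t)\ge(1+4\eta)(t-2t_0)^2/2\ge(1+3\eta)t^2/2$.

On $\{|m_j|<2t_0\}$, we have $g(m_j)\le t_0^2$. For small $t$, this event therefore has conditional probability at most $e^{-\eta t^2b/4}$. A union bound completes the proof. $\square$

In the remaining proofs, $\ell(u):=\sqrt{1+u^2}$, and functions of $x$ are evaluated at $x=\sqrt d\,\xi$. We note that
$$|\nabla_\xi m_j|^2\le Cn,\qquad\|\nabla^2_\xi m_j\|\le Cn.\tag{6.3}$$

**Proof of Theorem 2.5(b).** Take $n=1$ and write $m=m_1$. For a small constant $a\in(0,1)$, define
$$\Phi_{v,\pm}(\xi,\theta)=\gamma^{-1}H_v+\ell\big(\theta\mp a\,\varsigma(m)^2\big).$$
By (6.3), the second term has $\xi$-Hessian and mixed derivative of norm at most $Ca$. Also, $\nabla_\xi\Phi_{v,\pm}(0,\theta)=0$. By Lemma 6.1, Assumptions 2.1 and 2.2 hold with $M=2$ if $a$ is small.

The second term contributes an oscillation of at most $\beta ad$ to the log-density. For small $a$, Lemma 6.1 thus gives $\pi_\theta(\Omega^c)\le Ce^{-cd}$, uniformly in $\theta$. On $\Omega$, the derivative $\partial_\theta\Phi$ equals the constant $\ell'(\theta\mp a)$. By (2.1),
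$$F'(\theta)=\ell'(\theta\mp a)+O(de^{-cd}).$$
For large $d$, every $\theta$ with $|F'(\theta)|\le a/2$ is therefore positive for $\Phi_{v,+}$ and negative for $\Phi_{v,-}$.

Near any point with $|m|<t_0$, both losses coincide with
$$\Phi_0=-\frac{\beta_0}{2\beta}|\xi|^2+\ell(\theta).$$
For a fixed point and uniformly random $v$, Hoeffding's inequality gives $\mathbb P(|m|\ge t_0)\le2e^{-cd}$.

Run an algorithm with at most $Q$ queries on $\Phi_0$, independently of $v$. Except with probability $2Qe^{-cd}$, its runs on $\Phi_{v,+}$ and $\Phi_{v,-}$ with the same random seed are identical to this run. Its average success probability for training is thus at most $1/2+2Qe^{-cd}$. This forces $Q$ to be exponential in $d$.

For attacking, count the output as one more query. If $Qe^{-cd}$ is small, there is a $v$ for which the output satisfies $|m|<t_0$ with probability at least $0.9$. The Lipschitz function $\min(|m|,2t_0)$ then has mean at most $1.1t_0$ under the output law, and at least $1.9t_0$ under $\pi_\theta$. So the $\mathcal W_1$-error is at least a positive constant. $\square$

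**Proof of Theorem 2.5(c).** Consider a graph with $n$ vertices, edge set $E$ and maximum cut value $K^*$. We may assume that $n$ is large. Take $b=n^5$, $d=n^6$ and $v=(1,\dots,1)$. Define
$$K=\sum_{\{j,k\}\in E}\frac{1-\varsigma(m_j)\varsigma(m_k)}2,\qquad\Phi(\xi,\theta)=\gamma^{-1}(H_v+n^2K)+\ell(\theta-K/d).$$
This loss and its gradient are computable in polynomial time. By (6.3), $|\nabla_\xi K|^2\le Cn^5$ and $\|\nabla_\xi^2K\|\le Cn^3$. The terms containing $K$ thus contribute $O(1/n)$ to the $\xi$-Hessian, and Assumptions 2.1 and 2.2 hold with $M=2$.

These terms contribute an oscillation of at most $n^4+\beta n^2$ to the log-density. Hence $\pi_\theta(\Omega^c)\le e^{-cn^5}$, uniformly in $\theta$.

On $\Omega$, the number $K$ is the value of the cut $(\mathrm{sign}\,m_j)_j$. Under $\mu_v(\cdot\mid\Omega)$, this cut is uniform, because $\mu_v$ is invariant under changing the sign of a whole block. Under $\pi_\theta(\cdot\mid\Omega)$, a cut has weight
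$$\exp\big(n^2K+\beta d\,\ell(\theta-K/d)\big).$$
The weight grows by a factor of at least $e^{n^2-\beta}$ when $K$ grows by one. Therefore $\pi_\theta(K\ne K^*)\le C2^ne^{-n^2}$, and (2.1) gives
$$F'(\theta)=\ell'(\theta-K^*/d)+O(d\,2^ne^{-n^2}).$$

Let $\delta=1/(4d)$. If $|F'(\theta)|\le\delta$, the integer nearest to $d\theta$ is $K^*$. Likewise, an attack of accuracy $\delta$ satisfies $\mathbb E|K-K^*|=o(1)$, since $K$ is $Cn^{5/2}$-Lipschitz. A polynomial-time algorithm for either task would thus solve Max-Cut with bounded error. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. $\square$

## 7 Conclusions

We have located the temperature at which Bayesian adversarial training becomes intractable, for every $\ell_p$ threat model with $p\ge2$. Below the threshold, Abram reaches approximate stationary points of non-convex objectives. It reaches approximate global minimisers if the objective satisfies a Polyak–Łojasiewicz inequality. Above the threshold, no method is efficient on all smooth losses. In this sense, the range of temperatures covered by Abram is optimal.

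Our constants, including the degree of the polynomial in Theorem 2.5(a), deteriorate as $\beta\uparrow\beta_c$. We have not treated the critical point itself or the range $p<2$. The lower bounds concern worst-case losses, so an efficient guarantee for a stronger adversary has to use properties of the model beyond smoothness.
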